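\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pq}{\mathcal{P}_q(\mathbb{R}^d)}

\title{Random Attention Suffices for Zero Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-head transformer with one-hot maximum attention can reproduce polynomials exactly. Fang, Ouyang, Zhou and Cheng proved this for degree $q$ in $d$ variables, using order $d^q$ tokens and $q$ encoder blocks that are designed by hand and never trained. We ask whether the blocks have to be designed at all, and show that they do not. If $L\ge\log_3q$ blocks are left at a Gaussian initialization, then with high probability every polynomial of degree at most $q$ is obtained with no error by choosing only the input projection and the linear readout, provided there are enough tokens. For every fixed $q$ and $L$ we determine how many. The threshold is $d^{\nu+o(1)}$ with an explicit exponent $\nu$, which equals $1+\sqrt2$ for cubics and one block. With one block more than the minimum and $q\ge6$, random blocks need only $O(d^{q-1})$ tokens. This is optimal up to a constant factor, even among transformers in which every weight depends on the target. We also find the threshold when only the readout is trained.
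\end{abstract}

\section{Introduction}
Transformers \cite{vaswani} are among the main tools of machine learning, and most of their parameters lie in their attention and feed-forward layers. Yet experiments show that they can solve nontrivial tasks when these layers keep their random initial values and only the input and output maps are trained \cite{zhong}. It is therefore important to know how much expressive power is present at initialization, and how much larger a model must be to make up for freezing it.

We first recall some theoretical progress. Transformers are universal approximators \cite{yun}, and their inner products can be used to build piecewise polynomials \cite{gurevych,lai}. Fang, Ouyang, Zhou and Cheng \cite{fang} showed that $q$ fixed blocks generate all polynomials of degree $q$ exactly. Their weights are arranged so that every token attends to itself and performs one multiplication per block. For random weights, approximation theorems are proved in \cite{fu,hsu}. Liu, Andoni and Hsu \cite{liu} proved that a wide random transformer simulates any sufficiently narrow one when its whole embedding matrix is free.

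In this paper we keep the architecture of \cite{fang} and replace the designed weights by random ones. Only one coordinate of each token is adjustable in this architecture, and that coordinate vanishes at the input $x=0$. Hence training cannot change which token attends to which near $x=0$. One has to compute with the random attention graph as it comes, and this graph is far from uniform, since most of the $n$ tokens attend to a set of only $n^{1/2+o(1)}$ tokens. Our contributions are as follows.
\begin{itemize}
\item We prove that $\lceil\log_3q\rceil$ random frozen blocks generate all polynomials of degree $q$ exactly, with high probability and with a readout of polynomially bounded norm. No choice of weights succeeds with fewer blocks.
\item We determine the exponent of the required number of tokens for every degree and depth, both for a trained and for a fixed input projection.
\item We show that with one spare block, random blocks have the same exponent as fully trained blocks for $q\ge3$, and the same order of magnitude for $q\ge6$.
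\end{itemize}

\section{Transformer Structures}
In this section we recall the model of \cite{fang} and specify its initialization. Throughout, the degree $q\ge2$, the depth $L\ge1$ and the radius $B>0$ are fixed, and constants may depend on them. We write $[n]=\{1,\dots,n\}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The space of polynomials of degree at most $q$ on $\R^d$ is $\Pq$, and $\|Q\|_1$ is the sum of the absolute values of the coefficients of $Q$.

\subsection{Data Pre-processing}
Let $F\in\R^{n\times d}$ have rows $\xi_i$ with $\|\xi_i\|\le1$. An input $x$ gives $t=Fx$ and $n$ tokens
\[
z_i^0=[t_i,\ e_i,\ \underbrace{0,\dots,0}_{q},\ 1]^\top\in\R^{D},\qquad D=n+q+2,
\]
where $e_i\in\R^n$ is one-hot. We denote by $\mathbf e_1,\dots,\mathbf e_n\in\R^D$ the unit vectors of the one-hot coordinates, and by $\mathbf e_0$ that of the last coordinate.

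\subsection{Random Single-Head Encoder Blocks}
Each block has its own weights $W^Q,W^K\in\R^{(n+1)\times D}$, $W^V\in\R^{D\times D}$, $W_1\in\R^{2\times D}$, $W_2\in\R^{D\times2}$ and biases $b_1,b_2$. Block $\ell$ computes
\begin{align*}
\alpha^\ell_{ij}&=\langle W^Qz_i^{\ell-1},W^Kz_j^{\ell-1}\rangle,&
\pi_\ell(i)&=\arg\max_j\alpha^\ell_{ij},\\
\hat z_i^\ell&=z_i^{\ell-1}+\alpha^\ell_{i,\pi_\ell(i)}W^Vz^{\ell-1}_{\pi_\ell(i)},&
z_i^\ell&=\hat z_i^\ell+W_2\,\sigma(W_1\hat z_i^\ell+b_1)+b_2.
\end{align*}
Here $\sigma$ is the ReLU, and ties go to the smallest index. This is the one-hot maximum attention of \cite{fang}, in which the largest score is kept as a multiplier. The output is
\[
\mathcal C^L(x)=\beta\cdot\mathbf{concat}(z_1^L,\dots,z_n^L)+b.
\]
An \emph{encoder} is a sequence of $L$ blocks. In the \emph{random encoder}, all matrix entries are independent $\mathcal N(0,1/n)$ variables and $b_1=b_2=0$. Up to constant factors, this is the scaling of \cite{glorot}.

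An encoder \emph{generates} $\Pq$ if for every $Q\in\Pq$ there are $F,\beta,b$ such that
\[
\mathcal C^L(x)=Q(x)\qquad\text{for all }\|x\|\le B.
\]
We treat two regimes together and attach an integer $m$ to each.
\begin{itemize}
\item \emph{Trained projection}, $m=q-1$: the matrix $F$ may depend on $Q$.
\item \emph{Fixed projection}, $m=q$: one matrix $F$ must serve all $Q$. Training is then linear regression.
\end{itemize}

\subsection{Patterns}
A \emph{pattern} consists of maps $\pi_1,\dots,\pi_L:[n]\to[n]$ and a choice of active ReLU units at every token and block. With the pattern prescribed, the tokens are polynomials in $t$ and the weights. For $w=\{\ell_1<\dots<\ell_r\}\subseteq[L]$, put $\pi_w=\pi_{\ell_1}\circ\dots\circ\pi_{\ell_r}$, with $\pi_\emptyset$ the identity. Define the monomials $M_i^0=t_i$ and
\begin{equation}\label{eq:M}
M_i^\ell=M_i^{\ell-1}\big(M^{\ell-1}_{\pi_\ell(i)}\big)^2=\prod_{w\subseteq[\ell]}t_{\pi_w(i)}^{\,2^{|w|}}.
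\end{equation}
The degree of $M_i^\ell$ is $3^\ell$. By a divisor of a monomial we always mean a monomial with coefficient $1$.

\section{Main Results}
We begin with two lemmas. The first describes what a token computes once the pattern is known.

\begin{lemma}\label{lem:alg}
\emph{(i)} For any weights, biases and prescribed pattern, every coordinate of $z_i^L$ is a linear combination of divisors of $M_i^L$.

\emph{(ii)} There is a constant $C$ such that the following holds w.h.p. The random encoder uses a single pattern on $\{\|t\|_\infty\le n^{-C}\}$. For this pattern and every $i$, each divisor of $M_i^L$ occurs in the first coordinate of $z_i^L$, with a coefficient of absolute value in $[n^{-C},n^C]$.
\end{lemma}

For the random encoder, $\pi_\ell$ will always denote the attention map at $t=0$. The second lemma describes these maps.

\begin{lemma}\label{lem:graph}
Fix $\ell\in[L]$ and $\eta>0$. Let $X,Y\subseteq[n]$ depend only on blocks $1,\dots,\ell-1$. The following estimates are uniform in $X$, $Y$, $N_1$ and $N_2$.
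\begin{enumerate}
\item[\rm(i)] If $N_1>0$, $N_2\ge n^{1/2+\eta}$ and $N=N_1N_2/n$, then
\[
\PP\big(|X|\ge N_1,\ |Y|\ge N_2,\ |X\cap\pi_\ell^{-1}(Y)|<N/2\big)\le 5/N+o(1).
\]
\item[\rm(ii)] For fixed $a_1,a_2\in(0,1]$ with $\sqrt{a_1}+\sqrt{a_2}>\sqrt2$,
\[
\PP\big(|X|\ge n^{a_1},\ |Y|\ge n^{a_2},\ X\cap\pi_\ell^{-1}(Y)=\emptyset\big)=o(1).
\]
\item[\rm(iii)] For fixed $0<\tau<1/\sqrt2$, w.h.p.\ there is a set $H_\ell\subseteq[n]$ with
\[
|H_\ell|\le n^{1-\tau^2+\eta},\qquad
|\{i:\pi_\ell(i)\notin H_\ell\}|\le n^{2-\tau^2-(\sqrt2-\tau)^2+\eta}.
\]
\end{enumerate}
\end{lemma}

\begin{remark}
By (i), a prescribed set of many more than $\sqrt n$ tokens receives its fair share of attention. By (iii), attention nevertheless concentrates on a few popular tokens. The cause is the constant coordinate, which gives all queries a common component.
\end{remark}

For $2\le q\le3^L$ define
\begin{equation}\label{eq:nu}
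\kappa=\min\Big\{k\in\mathbb N:\ \sum_{\ell=1}^L\min(k,\,2\cdot3^{\ell-1})\ge q-1\Big\},
\qquad
\nu=\frac m2+\sqrt{\frac{m^2}4+\Big(\kappa-\frac m2\Big)_+^2},
\end{equation}
where $a_+=\max(a,0)$. In a monomial of degree $q$, a token supplies at most one factor itself, and block $\ell$ brings in at most $2\cdot3^{\ell-1}$ more. Thus $\kappa$ is the least possible contribution of the busiest block. Note that $\nu\ge m$, with equality exactly when $\kappa\le m/2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $2\le q\le3^L$ and $\varepsilon>0$. In either regime, the random encoder with $L$ blocks and $n$ tokens has the following properties.
\begin{enumerate}
\item[\rm(a)] If $n\ge d^{\nu+\varepsilon}$ and $n\to\infty$, the probability that it generates $\Pq$ tends to $1$.
\item[\rm(b)] If $n\le d^{\nu-\varepsilon}$ and $d\to\infty$, this probability tends to $0$.
\item[\rm(c)] If $\kappa<m/2$, then for every $\delta>0$ there is $C_\delta$ such that this probability is at least $1-\delta$ whenever $n\ge C_\delta d^m$.
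\end{enumerate}
In \emph{(a)} and \emph{(c)} one can take $\beta$ with $O(d^m)$ nonzero entries and $\|\beta\|_1\le n^{O(1)}\|Q\|_1$. For a fixed projection, $F$ can be chosen before the encoder is drawn.
\end{theorem}

\begin{remark}
One draw of the encoder serves all targets simultaneously. The lower bound (b) holds even if $F$ is chosen after seeing the encoder and $\beta$ is unbounded.
\end{remark}

A dimension count gives the benchmark for designed or trained blocks.

\begin{proposition}\label{prop:any}
There is $c>0$ such that any encoder generating $\Pq$ satisfies $3^L\ge q$ and $n\ge cd^m$. For a trained projection, this remains true if all block weights and biases may depend on $Q$.
\end{proposition}

\begin{corollary}\label{cor:spare}
Let $q\ge3$ and $L\ge\lceil\log_3q\rceil+1$, and prescribe a success probability less than $1$. The random encoder generates $\Pq$ with $O(d^q)$ tokens for a fixed projection, and with $d^{q-1+o(1)}$ tokens for a trained projection. If $q\ge6$, the last bound improves to $O(d^{q-1})$.
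\end{corollary}

Thus, for $q\ge6$ and one spare block, training the projection saves a factor of order $d$ in the number of tokens. Training all the blocks as well saves at most a further constant factor.

\section{Comparison and Discussion}
In this section we compare our results with the closest earlier work.

The construction of \cite{fang} uses $q$ designed blocks and $\binom{d-1+q}{q}$ tokens. Each token computes powers of one linear form, and the projection can be taken independent of the target. Corollary~\ref{cor:spare} reaches the same order of tokens with $\lceil\log_3q\rceil+1$ random blocks, and a smaller order when $F$ is trained. Their construction has the advantages of sparse weights and explicit constants. Multiplication by unnormalized hard attention appears earlier in \cite{gurevych}, and the tripling of the degree in each block was observed for ReLU attention in \cite{lai}.

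The strongest exact result that we know for random transformers is that of \cite{liu}. There the target is another softmax transformer. A full embedding matrix is chosen so that the random model reproduces the attention matrices of the target, and this is possible for almost all weights. In our setting attention near $x=0$ cannot be programmed, and the statement for almost all weights is false. Indeed, for every $n$ and $L$ there is a nonempty open set of weights for which the pattern is constant near $t=0$ and every token attends to token $1$. Then $M_i^L=t_it_1^{3^L-1}$, so the output is affine near the origin on $\{x:\xi_1\cdot x=0\}$. For $d\ge2$ it cannot equal $\|x\|^2$. This is why Theorem~\ref{thm:main} needs the distribution of the attention graph, and why the answer is a threshold.

Fu, Guo, Bai and Mei \cite{fu} study one attention layer with many random heads and trained values. Hsu and Lai \cite{hsu} study one random softmax layer steered by a prompt. Both obtain approximation bounds. We obtain equality at finite size, with one head, together with matching lower bounds on the token exponent at every depth. The exponents $q$ and $q-1$ also govern asymptotic $L^2$ approximation by two-layer random feature and neural tangent models \cite{ghorbani}. The irrational exponents in \eqref{eq:nu} come from the competition between keys.

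Several of our tools are borrowed. The extreme value estimates in Lemma~\ref{lem:graph} are of the kind used for random energy models \cite{derrida}. Separating monomials by rescaling the inputs is a variant of the usual interpolation argument. We also use the Carbery--Wright inequality \cite{carbery} and Kashin's theorem \cite{kashin}, both stated where they are needed.

\section{Examples: Generating Polynomial Functions}
In this section we illustrate the theorem. Table~\ref{tab} lists values of \eqref{eq:nu}. We report no numerical experiments.

\begin{table}[h]
\centering
\caption{The random encoder needs $d^{\nu+o(1)}$ tokens.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
$q$&$L$&$\kappa$&$\nu$, trained projection&$\nu$, fixed projection\\
\midrule
2&1&1&$(1+\sqrt2)/2$&$2$\\
3&1&2&$1+\sqrt2$&$(3+\sqrt{10})/2$\\
3&2&1&$2$&$3$\\
5&2&2&$4$&$5$\\
9&2&6&$4+2\sqrt5$&$(9+3\sqrt{10})/2$\\
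9&3&3&$8$&$9$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Cubics with one block.}
Near the origin, the cubic part of the output is $\sum_j(\xi_j\cdot x)^2U_j(x)$, where $U_j$ is linear and $j$ runs over the tokens that are attended to. Each term has $2d$ parameters, so order $d^2$ such tokens are needed. Lemma~\ref{lem:graph}(iii) with $\tau=\sqrt2-1$ shows that there are at most $n^{2\sqrt2-2+o(1)}$ of them. This forces $n\ge d^{1+\sqrt2-o(1)}$.

\paragraph{Cubics with two blocks.}
Now token $i$ also computes $t_i\,t_{\pi_1(i)}\,t_{\pi_2(i)}$. Order $d$ popular tokens in each block already give order $d^2$ different pairs. The concentration of attention no longer affects the exponent, which drops to $2$.

\section{Proof of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
For a prescribed pattern, the feed-forward layer acts affinely on each token. The attention update is linear in $z_i^{\ell-1}$ and quadratic in $z^{\ell-1}_{\pi_\ell(i)}$. So (i) follows from \eqref{eq:M} by induction.

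For (ii), regard the matrix entries as indeterminates. Let $\mathcal F$ be the set of the following polynomials in the weights, taken over all patterns:
\begin{enumerate}
\item the coefficient of a divisor of $M_i^L$ in the first coordinate of $z_i^L$;
\item a difference $\alpha^\ell_{ij}-\alpha^\ell_{ij'}$ at $t=0$, where $j\ne j'$;
\item a coordinate of $W_1\hat z_i^\ell$ at $t=0$.
\end{enumerate}
They have integer coefficients and degree at most a constant $r$. Each is specified by $O(1)$ token indices and ReLU states, so $|\mathcal F|\le n^{O(1)}$.

None of them is the zero polynomial. For the first kind, set all weights to $1$, and let $S_i^\ell$ be the sum of the coordinates of $z_i^\ell$. All coefficients in $t$ are then nonnegative, $S_i^0=t_i+2$, and each coordinate of $z_i^\ell$ dominates $S_i^{\ell-1}(S^{\ell-1}_{\pi_\ell(i)})^2$ coefficientwise. Hence the first coordinate of $z_i^L$ dominates $\prod_w(1+t_{\pi_w(i)})^{2^{|w|}}$, which contains every divisor of $M_i^L$. For the second kind, setting the earlier blocks to zero leaves $\langle W^Q(\mathbf e_i+\mathbf e_0),W^K(\mathbf e_j-\mathbf e_{j'})\rangle$. For the third, setting all other matrices to zero leaves a coordinate of $W_1(\mathbf e_i+\mathbf e_0)$.

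Write $f\in\mathcal F$ in the standard Gaussian variables $\sqrt n\,W$. A monomial of top degree has a coefficient of absolute value at least $n^{-r/2}$. This is also the coefficient of the corresponding product of monic Hermite polynomials, so $\|f\|_{L^2}\ge n^{-r/2}$. The Carbery--Wright inequality \cite{carbery} states that every nonzero polynomial $f$ of degree at most $r$ in independent Gaussian variables satisfies
\[
\PP\big(|f|\le s\|f\|_{L^2}\big)\le C_0\,r\,s^{1/r}\qquad(s>0),
\]
with $C_0$ absolute. By a union bound, w.h.p.\ all members of $\mathcal F$ have absolute value at least $n^{-C'}$ for a constant $C'$.

Also w.h.p.\ all weights lie in $[-1,1]$. Then, for every pattern, each score, pre-activation and token coordinate is a polynomial in $t$ whose coefficients have absolute sum at most $n^{O(1)}$. For large $C$ and $\|t\|_\infty\le n^{-C}$, the score differences and pre-activations therefore keep the signs they have at $t=0$. By induction over the layers, the encoder uses the pattern of $t=0$ on this whole cube.
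\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
We work at $t=0$, and first reduce to scores that do not involve the earlier blocks. If $z,z'$ are independent of the matrices applied to them, then Gaussian tail bounds give, with probability $1-O(e^{-c\log^2n})$,
\[
\|W^Vz\|\le2\|z\|,\quad \|W_2\|\le2,\quad
\|W_1z\|\le\frac{\log n}{\sqrt n}\|z\|,\quad
|\langle W^Qz,W^Kz'\rangle|\le\frac{\log n}{\sqrt n}\|z\|\|z'\|.
\]
Put $\bar z_i=\mathbf e_i+\mathbf e_0$. By induction over the layers and a union bound, w.h.p.\ $\|z_i^{\ell-1}-\bar z_i\|=O(n^{-1/2}\log n)$ for all $i$. Apply the last inequality to the pairs $(z_i^{\ell-1}-\bar z_i,z_j^{\ell-1})$ and $(\bar z_i,z_j^{\ell-1}-\bar z_j)$. It gives w.h.p.
\[
\sqrt n\,\big|\alpha^\ell_{ij}-\langle W^Q\bar z_i,W^K\bar z_j\rangle\big|\le n^{-1/3}\qquad\text{for all }i,j.
\]
With the matrices of block $\ell$, define for $0\le i\le n$ and $j\in[n]$
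\[
\chi_i=\sqrt n\,W^Q\mathbf e_i,\qquad k_j=W^K\mathbf e_j.
\]
These Gaussian vectors are independent of each other and of the earlier blocks, so we may treat $X$ and $Y$ as fixed. For $i,j\in[n]$ let
\[
g_j=\langle\chi_0,k_j\rangle,\qquad h_{ij}=\langle\chi_i,k_j\rangle,\qquad u_{ij}=g_j+h_{ij}.
\]
The difference $\sqrt n\langle W^Q\bar z_i,W^K\bar z_j\rangle-u_{ij}$ does not depend on $j$. Hence w.h.p.
\begin{equation}\label{eq:near}
u_{i,\pi_\ell(i)}\ge\max_ju_{ij}-2n^{-1/3}\qquad\text{for all }i.
\end{equation}
W.h.p.\ we also have $\|k_j\|=1+o(1)$, $\|\chi_i\|^2=(1+o(1))n$ and, for $i\ge1$, $\langle\chi_0,\chi_i\rangle=o(n)$, uniformly in the indices. We assume these bounds whenever we condition on the vectors concerned.

Put $\Lambda=\sqrt{2\log n}$. For fixed $a>0$, a standard normal variable exceeds $a\Lambda$ with probability $n^{-a^2+o(1)}$. The maximum of $\lceil n^a\rceil$ independent ones is $(\sqrt a+o(1))\Lambda$ in probability. For $n$ of them, $\Lambda$ times the gap between the two largest converges in law to an exponential variable \cite{leadbetter}.

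\medskip\noindent\emph{Part (i).} For a small fixed $\eta'>0$, let $A_{ij}$ be the event that
\[
u_{ij}>u_{ij'}+2n^{-1/3}\ \text{ for all }j'\ne j,\qquad h_{ij}\ge(2^{-1/2}-\eta')\Lambda,\qquad\|k_j\|\le1+\eta'.
\]
Together with \eqref{eq:near}, it implies $\pi_\ell(i)=j$. Given $\chi_0$ and $\chi_i$, the pairs $(u_{ij},h_{ij})$, $j\in[n]$, are i.i.d.\ Gaussian. Here $u_{ij}$ has variance $2+o(1)$, and $h_{ij}=(\frac12+o(1))u_{ij}+\zeta_j$, with $\zeta_j$ of bounded variance and independent of the row $(u_{ij'})_{j'}$. At the maximizing index, therefore, $u_{ij}=(\sqrt2+o(1))\Lambda$ and $h_{ij}=(2^{-1/2}+o(1))\Lambda$ in probability. With the gap estimate, this gives $\PP(\bigcup_jA_{ij})=1-o(1)$.

For fixed $i$ the events $A_{ij}$ are disjoint, and the keys $k_j$ are exchangeable. So for $i\ne i'$ and $j\ne j'$,
\[
\frac{1-o(1)}n\le\PP(A_{ij})\le\frac1n,\qquad \PP(A_{ij}\cap A_{i'j'})\le\frac1{n(n-1)}.
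\]
The vector $\chi_{i'}$ is independent of the vectors that determine $A_{ij}$. The tail bound for $h_{i'j}$ thus gives $\PP(A_{ij}\cap A_{i'j})\le n^{-3/2+\eta/2}$ if $\eta'$ is small enough. Let $Z=\sum_{i\in X,j\in Y}\mathbf 1_{A_{ij}}$ and $N'=|X||Y|/n$. If $|X|\ge N_1$ and $|Y|\ge N_2$, then $N'\ge N$ and
\[
\EE Z=(1-o(1))N',\qquad
\EE Z^2\le N'+|X|^2|Y|n^{-3/2+\eta/2}+N'^2\le N'+(1+n^{-\eta/2})N'^2.
\]
Chebyshev's inequality proves (i).

\medskip\noindent\emph{Part (ii).} Suppose $|X|\ge n^{a_1}$ and $|Y|\ge n^{a_2}$. Let $j\in Y$ maximize $g_j$, and then let $i\in X$ maximize $h_{ij}$. Given $\chi_0$, the variables $g_{j'}$ are independent. Given $\chi_0$ and all keys, so are the variables $h_{i'j}$. Hence w.h.p.
\[
g_j\ge(\sqrt{a_2}-o(1))\Lambda>0,\qquad u_{ij}\ge(\sqrt{a_1}+\sqrt{a_2}-o(1))\Lambda.
\]
Fix $a$ with $\sqrt2<a<\sqrt{a_1}+\sqrt{a_2}$. Now condition only on $\chi_0,\dots,\chi_n$, the index $j$ and the vector $k_j$, which together determine $i$. Each other key $k_{j'}$ has its original law if $j'\notin Y$. If $j'\in Y$, its law is conditioned on $g_{j'}<g_j$, an event of probability at least $1/2$ when $g_j>0$. So $u_{ij'}>a\Lambda$ has conditional probability at most $2n^{-a^2/2+o(1)}=o(1/n)$. A union bound and \eqref{eq:near} give $\pi_\ell(i)=j$ w.h.p.

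\medskip\noindent\emph{Part (iii).} Let $H_\ell=\{j:g_j>\tau\Lambda\}$. Given the keys, its expected size is $n^{1-\tau^2+o(1)}$, and Markov's inequality gives the first bound. Fix $\tau'$ with $\tau<\tau'<\sqrt2-\tau$. Given the vectors $\chi_i$, the maximum of a row of $(u_{ij})$ is below $(\tau+\tau')\Lambda+1$ with probability at most $\exp(-n^{c})$ for some $c>0$. By \eqref{eq:near}, w.h.p.\ $u_{i,\pi_\ell(i)}\ge(\tau+\tau')\Lambda$ for all $i$. If $j=\pi_\ell(i)\notin H_\ell$, it follows that
\[
\tau g_j+\tau'h_{ij}=\tau'u_{ij}-(\tau'-\tau)g_j\ge(\tau^2+\tau'^2)\Lambda.
\]
For a fixed pair $(i,j)$ and given the keys, the left side is centered Gaussian with variance $\tau^2+\tau'^2+o(1)$. So the expected number of pairs satisfying this inequality is $n^{2-\tau^2-\tau'^2+o(1)}$. Take $\tau'$ close to $\sqrt2-\tau$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
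For given weights and $F$, some pattern is used on a subset of the ball of positive measure. If $\mathcal C^L=Q$ on the ball, Lemma~\ref{lem:alg}(i) shows that $Q$ is a linear combination of the $O(n)$ polynomials $\mu(Fx)$, where $\mu$ divides some $M_i^L$. Thus $q\le3^L$. For a fixed projection we get $O(n)\ge\dim\Pq\ge d^q/q!$. Otherwise $\Pq$ is covered by the images of finitely many polynomial maps, one for each pattern, whose $nd+O(n)$ arguments are $F$ and the coefficients of the combination. Such images have measure zero unless $nd+O(n)\ge\dim\Pq$.
\end{proof}

We now turn to the upper bounds. The plan is to label the tokens with directions in advance, and to show that almost every combination of labels is collected by some token.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Put $\gamma=1/(\nu+\varepsilon)$ in case (a) and $\gamma=1/m$ in case (c). Then $d\le n^\gamma$, and we may assume that both $n$ and $n/d^m$ are large.

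\medskip\noindent\textbf{Step 1. Distributing the degree.}
We choose integers $0\le p_w\le2^{|w|}$, for nonempty $w\subseteq[L]$, with sum $q-1$. Define the \emph{load} of a nonempty set $v\subseteq[L]$ by $\lambda(v)=\sum_{w\subseteq[\min v-1]}p_{w\cup v}$. We claim that one can arrange
\begin{equation}\label{eq:load}
\lambda(\{L\})=\kappa,\qquad\lambda(v)\le\min\{\kappa,(q-1)/2\}\quad\text{for }v\ne\{L\}.
\end{equation}
Let $a=q-1-\kappa$. Since $q\le3^L$, we have $\kappa\le2\cdot3^{L-1}$, and the definition of $\kappa$ gives
\begin{equation}\label{eq:a}
\sum_{\ell<L}\min(\kappa-1,2\cdot3^{\ell-1})\le a\le\sum_{\ell<L}\min(\kappa,2\cdot3^{\ell-1}).
\end{equation}
The sets with largest element $\ell$ have total capacity $\sum2^{|w|}=2\cdot3^{\ell-1}$. So we can place $a$ units on the sets not containing $L$, with at most $\kappa$ units for each value of the largest element. The loads of these sets are at most $\min(\kappa,a)\le(q-1)/2$.

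Place the other $\kappa$ units on the sets containing $L$. First fill $\{L\}$, which has capacity $2$. Then fill in order the groups of sets whose second largest element is $\ell=1,\dots,L-1$. Group $\ell$ has capacity $4\cdot3^{\ell-1}$, twice that of everything before it, so it receives at most $2\kappa/3$ units. The load of any $v\supsetneq\{L\}$ is a sum within one group. If $\kappa\le2$, these loads vanish. If $\kappa\ge3$, then $L\ge2$, and \eqref{eq:a} gives $a\ge\min(\kappa-1,2\cdot3^{L-2})\ge\kappa/3$. Hence $2\kappa/3\le(\kappa+a)/2=(q-1)/2$, which proves \eqref{eq:load}.

Now assign to each $r\in[q-1]$ a nonempty set $w(r)$, using each $w$ exactly $p_w$ times. Put $w(q)=\emptyset$ and $p_\emptyset=m-q+1$. For every $w\subseteq[L]$, the number of $r\le m$ with $w(r)=w$ is then $p_w$.

\medskip\noindent\textbf{Step 2. Finding tokens with prescribed labels.}
Let $\mathcal M$ be the set of vectors $\mathbf a\in\mathbb Z_{\ge0}^q$ with $\sum_{r:w(r)=w}\mathbf a_r\le2^{|w|}$ for all $w\subseteq[L]$. It contains $\{0,1\}^q$, and $K=|\mathcal M|$ is a constant. Before drawing the encoder, choose pairwise disjoint classes of tokens
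\[
T(s,w,J)\subseteq[n],\qquad s\in[K],\quad w\subseteq[L],\quad J\in[2d]^{p_w},
\]
of sizes $\lfloor n/(K2^L(2d)^{p_w})\rfloor\ge c\,nd^{-p_w}$. For $I\in[2d]^m$, write $I|_w=(I_r)_{r\le m,\,w(r)=w}$. Call token $i$ a \emph{root} for $(I,s)$ if
\[
\pi_w(i)\in T(s,w,I|_w)\qquad\text{for all }w\subseteq[L].
\]
The tokens $\pi_w(i)$ of a root are distinct, and their classes determine $(I,s)$. Call $I$ \emph{served} if $(I,s)$ has a root for every $s\in[K]$.

Fix $(I,s)$. For $0\le\ell\le L$ and $v\subseteq\{\ell+1,\dots,L\}$, put
\[
X^\ell_v=\{i:\pi_w(i)\in T(s,w\cup v,I|_{w\cup v})\text{ for all }w\subseteq[\ell]\},\qquad
E^\ell_v=\sum_{w\subseteq[\ell]}p_{w\cup v}\le m.
\]
The set $X^\ell_v$ depends only on the first $\ell$ blocks, and $X^L_\emptyset$ is the set of roots. Moreover,
\[
X^\ell_v=X^{\ell-1}_v\cap\pi_\ell^{-1}\big(X^{\ell-1}_{v\cup\{\ell\}}\big),\qquad
E^\ell_v=E^{\ell-1}_v+E^{\ell-1}_{v\cup\{\ell\}},\qquad
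E^{\ell-1}_{v\cup\{\ell\}}=\lambda(v\cup\{\ell\}).
\]
By \eqref{eq:load}, $\gamma\lambda(v)<1/2$ for every nonempty $v\ne\{L\}$. This uses $\nu\ge q-1$ in case (a) and $\kappa<m/2$ in case (c). We can therefore apply Lemma~\ref{lem:graph}(i) inductively, fewer than $2^L$ times. Outside an event of probability $O(d^m/n)+o(1)$, it yields
\[
|X^\ell_v|\ge c_\ell\,nd^{-E^\ell_v}\qquad\text{for all }\ell<L\text{ and all }v,
\]
with constants $c_\ell>0$. If $\gamma\kappa<1/2$, one more application shows that $X^L_\emptyset\ne\emptyset$.

Otherwise we are in case (a) and $\kappa>m/2$. Whenever $\kappa>m/2$, we have
\begin{equation}\label{eq:id}
\sqrt{1-\frac{m-\kappa}{\nu}}+\sqrt{1-\frac\kappa\nu}=\sqrt2.
\end{equation}
Indeed, with $h=\kappa-m/2$ and $R=\sqrt{m^2/4+h^2}$, we have $\nu-(m-\kappa)=R+h$, $\nu-\kappa=R-h>0$ and $(\sqrt{R+h}+\sqrt{R-h})^2=2R+m=2\nu$. Since $\gamma<1/\nu$, there are positive $a_1<1-\gamma(m-\kappa)$ and $a_2<1-\gamma\kappa$ with $\sqrt{a_1}+\sqrt{a_2}>\sqrt2$. For large $n$ the bounds above give $|X^{L-1}_\emptyset|\ge n^{a_1}$ and $|X^{L-1}_{\{L\}}|\ge n^{a_2}$. So Lemma~\ref{lem:graph}(ii) supplies a root w.h.p.

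In all cases, uniformly in $I$,
\begin{equation}\label{eq:served}
\PP(I\text{ is not served})=O(d^m/n)+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3. The served labels suffice.}
Kashin's theorem \cite{kashin} (see also \cite[Lecture 4]{ball}) gives an absolute constant $c'>0$ and, for each $d$, two orthonormal bases $\phi_1,\dots,\phi_d$ and $\phi_{d+1},\dots,\phi_{2d}$ of $\R^d$ such that
\[
\sum_{j=1}^{2d}|\phi_j\cdot x|\ge c'\sqrt d\,\|x\|\qquad\text{for all }x\in\R^d.
\]
The terms smaller than $c'\|x\|/(4\sqrt d)$ contribute at most half of the right side. Since $\sum_j(\phi_j\cdot x)^2=2\|x\|^2$, the Cauchy--Schwarz inequality shows that there are at least $c'^2d/8$ other terms. So for an absolute constant $c_*>0$ and every $x$, at least a fraction $c_*$ of the indices satisfy $|\phi_j\cdot x|\ge c_*\|x\|/\sqrt d$.

By \eqref{eq:served} and Markov's inequality, the fraction of $I\in[2d]^m$ that are not served is less than $c_*^m$, except with probability $O(d^m/n)+o(1)$. From now on we assume this and the conclusion of Lemma~\ref{lem:alg}(ii). The total failure probability tends to $0$ in case (a). It is at most $\delta$ in case (c) if $C_\delta$ is large.

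Let $U$ be an $m$-linear form on $\R^d$ whose largest coefficient has absolute value $1$. Start from coordinate vectors at which this value is attained, and replace them one at a time by vectors $\phi_j$. At each replacement, at least a fraction $c_*$ of the choices keep at least $c_*/\sqrt d$ times the current absolute value. Hence
\[
|U(\phi_{I_1},\dots,\phi_{I_m})|\ge(c_*/\sqrt d)^m
\]
for at least a fraction $c_*^m$ of all $I$, and so for some served $I$. By the separation theorem, every tensor product of $m$ coordinate vectors is a linear combination of the tensors $\phi_{I_1}\otimes\dots\otimes\phi_{I_m}$ with $I$ served, and the coefficients have absolute sum at most $(\sqrt d/c_*)^m$.

Contract such an identity with $x$ in its first $k$ factors, and with the corresponding coordinate vectors in the others. We conclude that every monomial in $x$ of degree $k\le m$ can be written as
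\begin{equation}\label{eq:span}
\sum_{I\text{ served}}\omega_I\prod_{r=1}^k(\phi_{I_r}\cdot x),\qquad\text{where }\sum_I|\omega_I|\le(\sqrt d/c_*)^m.
\end{equation}

\medskip\noindent\textbf{Step 4. Isolating products.}
Let $\rho_r=(2^L+1)^r$, so that the integers $\rho\cdot\mathbf a$, $\mathbf a\in\mathcal M$, are distinct. Put $\theta=n^{-2CK-1}$, with $C$ from Lemma~\ref{lem:alg}. Index the entries of a label $J\in[2d]^{p_w}$ by the $r\le m$ with $w(r)=w$, and give each token $j\in T(s,w,J)$ the row
\[
\xi_j=\sum_{r\le m:\ w(r)=w}\theta^{s\rho_r}\phi_{J_r}.
\]
All other rows are zero. For a fixed projection this defines $F$, without reference to the encoder or the target.

Choose one root $i(I,s)$ for every served $I$ and every $s$. These tokens are distinct. For a trained projection their rows are zero so far, and we reset them to $\theta^{s\rho_q}\psi_I$, with unit vectors $\psi_I$ to be chosen below. This changes no row of a token $\pi_w(i)$ with $i$ a root and $w\ne\emptyset$, because the classes are disjoint. In both regimes $\|\xi_j\|\le q\theta\le1$ and $\|Fx\|_\infty\le qB\theta\le n^{-C}$ on the ball. So the pattern is constant there.

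Fix a served $I$. Write $y_r=\phi_{I_r}\cdot x$ for $r\le m$, and $y_q=\psi_I\cdot x$ if $m=q-1$. For $i=i(I,s)$ we have $t_{\pi_w(i)}=\sum_{r:w(r)=w}\theta^{s\rho_r}y_r$. By Lemma~\ref{lem:alg}, the first coordinate of $z_i^L$ is
\[
f_{I,s}(x)=\sum_{\mathbf a\in\mathcal M}c_{s,\mathbf a}\,\theta^{s\,\rho\cdot\mathbf a}\,y^{\mathbf a}.
\]
Since the tokens $\pi_w(i)$ are distinct, each $c_{s,\mathbf a}$ is the coefficient of a single divisor of $M_i^L$ times a product of multinomial coefficients. Thus $n^{-C}\le|c_{s,\mathbf a}|\le O(n^C)$.

Expand the determinant of the $K\times K$ matrix $(c_{s,\mathbf a}\theta^{s\,\rho\cdot\mathbf a})$ over bijections from $[K]$ to $\mathcal M$. By the strict rearrangement inequality, exactly one bijection gives the smallest exponent of $\theta$. Every other term is smaller than this one by a factor $O(n^{2CK}\theta)=O(1/n)$. The matrix is therefore invertible, and by Cramer's rule its inverse has entries of size at most $n^{O(1)}$. In particular, every product $y_1\cdots y_k$ with $k\le q$ is a linear combination of $f_{I,1},\dots,f_{I,K}$ on the ball, with coefficients of size at most $n^{O(1)}$.

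\medskip\noindent\textbf{Step 5. The readout.}
Put $b=Q(0)$. By \eqref{eq:span} and Step 4, the parts of $Q$ of degrees $1,\dots,m$ are linear combinations of the $f_{I,s}$. For a fixed projection, nothing remains. For a trained projection, write the part of degree $q$ as $\sum_jx_jR_j(x)$, with $R_j$ homogeneous of degree $m$ and $\sum_j\|R_j\|_1\le\|Q\|_1$. By \eqref{eq:span} it equals
\[
\sum_{I\text{ served}}(\tilde\psi_I\cdot x)\prod_{r=1}^m(\phi_{I_r}\cdot x),\qquad\text{where }\sum_I\|\tilde\psi_I\|\le(\sqrt d/c_*)^m\|Q\|_1.
\]
Choose the unit vector $\psi_I$ so that $\tilde\psi_I=\|\tilde\psi_I\|\psi_I$, and use Step 4 with $k=q$. In both regimes the readout uses one coordinate of at most $K(2d)^m$ tokens, and $\|\beta\|_1\le n^{O(1)}\|Q\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\kappa\le m/2$, then $\nu=m$ and Proposition~\ref{prop:any} applies. So let $\kappa>m/2$. By the same proposition we may assume $n\ge cd^m$, so that $n\to\infty$. Put $\tau=\sqrt{1-\kappa/\nu}$. It is the smaller summand in \eqref{eq:id}, and therefore
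\[
0<\tau<\frac1{\sqrt2},\qquad1-\tau^2=\frac\kappa\nu,\qquad2-\tau^2-(\sqrt2-\tau)^2=\frac m\nu.
\]
Apply Lemma~\ref{lem:graph}(iii) to each block, with $\eta$ small. Call $i$ \emph{exceptional} if $\pi_\ell(i)\notin H_\ell$ for some $\ell$. Since $n\le d^{\nu-\varepsilon}$, w.h.p.\ each $H_\ell$ has $o(d^\kappa)$ elements and there are $o(d^m)$ exceptional tokens.

Let $\mathcal G$ be the set of divisors of degree $\kappa$ of the monomials $(M_j^{\ell-1})^2$, for $\ell\in[L]$ and $j\in H_\ell$. Let $\mathcal E$ be the set of divisors of degree $q$ of the $M_i^L$ with $i$ exceptional. Then $|\mathcal G|=o(d^\kappa)$ and $|\mathcal E|=o(d^m)$. By \eqref{eq:M},
\[
M_i^L=t_i\prod_{\ell=1}^L\big(M^{\ell-1}_{\pi_\ell(i)}\big)^2.
\]
A divisor of degree $q$ takes total degree at least $q-1$ from the $L$ squared factors, and at most $2\cdot3^{\ell-1}$ from the $\ell$-th. By the minimality of $\kappa$, it takes degree at least $\kappa$ from one of them. If $i$ is not exceptional, this divisor is thus a multiple of a member of $\mathcal G$.

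By Lemma~\ref{lem:alg}, w.h.p., for every choice of $F,\beta,b$ the output near $x=0$ is a linear combination of divisors of the $M_i^L$ evaluated at $Fx$. So every homogeneous $Q$ of degree $q$ that the encoder reproduces has the form
\[
Q(x)=\sum_{\mu\in\mathcal G}\mu(Fx)\,U_\mu(x)+\sum_{\mu\in\mathcal E}c_\mu\,\mu(Fx),
\]
with real numbers $c_\mu$ and homogeneous polynomials $U_\mu$ of degree $q-\kappa$. These have at most $|\mathcal G|d^{q-\kappa}+|\mathcal E|=o(d^q)$ coefficients in total. For a fixed projection, all such $Q$ therefore lie in a linear space of dimension $o(d^q)$.

For a trained projection we have $\kappa\le m=q-1$. The formula then involves at most $q(|\mathcal G|+|\mathcal E|)=o(d^{q-1})$ rows of $F$. The sets $\mathcal G$ and $\mathcal E$ do not depend on $F$, so all such $Q$ lie in the image of one polynomial map with $o(d^q)$ arguments. The homogeneous polynomials of degree $q$ form a space of dimension at least $d^q/q!$. Hence in either regime, for large $d$, almost all of them are missed.
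\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spare}]
If $q=3$, then $L\ge2$ and $\kappa=1$. If $q\ge4$, then $L\ge3$ and $2\cdot3^{L-2}\ge2q/3$. For $1\le k\le q/2$, the last three terms of the sum in \eqref{eq:nu} then add up to at least $2k+\min(k,2)$. Taking $k=\lfloor(q-1)/2\rfloor$ gives $\kappa\le(q-1)/2$. So for all $q\ge3$, Theorem~\ref{thm:main}(c) applies with $m=q$, and Theorem~\ref{thm:main}(a) applies with $\nu=m=q-1$. If $q\ge6$, taking $k=\lfloor(q-2)/2\rfloor\ge2$ gives $\kappa<(q-1)/2$, so (c) also applies with $m=q-1$.
\end{proof}

\section{Conclusion}
We have shown that the frozen blocks of \cite{fang} need no design. Random blocks of the least possible depth generate all polynomials of a given degree exactly, and the exponent of the number of tokens they need is given by \eqref{eq:nu}. Any excess over the exponent of a fully trained model comes from the concentration of attention on popular tokens. For $q\ge3$, one more block removes it.

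Several questions remain. Our degree and depth are fixed, and we have not optimized the constants or the large exponent in the bound on $\beta$. For a fixed projection the readout can be found by least squares, but for a trained projection we prove existence only, and we do not know whether gradient descent reaches the same threshold. Finally, several heads, wide feed-forward layers or layer normalization would change the attention graph, and it would be interesting to find their thresholds.

\end{document}
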